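# A Short Convergence Proof for Gradient Descent Ascent on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the three convergence theorems of Huang and Gao for geodesically nonconvex, strongly concave minimax problems on Riemannian manifolds. The assumptions, parameter ranges and constants are theirs. The proof rests on one observation: because the maximization gap is nonnegative, the dual iterate cannot move much faster than the primal steps and the gradient errors push it. This replaces the Lipschitz estimate for the best response, the contraction recursion for the tracking error, and the three Lyapunov computations. The same argument lowers the sample complexity of the accelerated method from $\tilde O(\kappa^4\epsilon^{-3})$ to $\tilde O(\kappa^3\epsilon^{-3})$, with batch size one.

## 1 Introduction

We consider the problem

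$$\min_{x\in\mathcal M}\max_{y\in\mathcal Y} f(x,y),\tag{1}$$

with a Riemannian manifold $\mathcal M$ and a closed convex, possibly unbounded, set $\mathcal Y\subseteq\mathbb R^d$. The objective is $\mu$-strongly concave in $y$, and no convexity in $x$ is assumed. In the stochastic version, $f(x,y)=\mathbb E_\xi f(x,y;\xi)$ is accessible only through samples. Distributionally robust learning under orthogonality constraints is a typical application.

Huang and Gao [1] introduced three methods for (1): Riemannian gradient descent ascent (RGDA), its stochastic version (RSGDA), and a variance-reduced version (Acc-RSGDA). They obtained the complexities $O(\kappa^2\epsilon^{-2})$, $O(\kappa^4\epsilon^{-4})$ and $\tilde O(\kappa^4\epsilon^{-3})$, where $\kappa$ is the condition number. Our **contributions** concern the analysis of these methods:

1. We bound the total squared length of the dual steps by a single telescoping sum (Lemma 2).
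2. We deduce one inequality that holds for arbitrary gradient estimators (Lemma 3). All three theorems of [1] follow by inserting a bound on the estimation error.
3. We show that Acc-RSGDA reaches $\tilde O(\kappa^3\epsilon^{-3})$ with one sample per iteration and with momentum constants independent of $\kappa$ (Remark 2).

## 2 Related Works

We recall the closest analyses and the origin of the tools we use.

### 2.1 Minimax Optimization

Two proof schemes are common. The first, used by Lin, Jin and Jordan [2], shows that the squared distance from $y_t$ to the best response $y^*(x_t)$ contracts. It pays for the motion of this target through the Lipschitz continuity of $y^*$. The proofs in [1], and those in [3] for the Euclidean case, are of this kind.

The second scheme puts the gap $\max_y f(x_t,y)-f(x_t,y_t)$ into a Lyapunov function, as in Yang, Kiyavash and He [4]. Recent examples are [5], for constrained deterministic problems, and [6], for variance reduction in unconstrained problems with a Polyak–Łojasiewicz condition. We take the idea of using the gap from this line of work.

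Lemma 1 is an inexact-gradient form of the classical projection error bound (see Pang [7]). Error bounds are also used for descent ascent in [8]. Combining inequalities between norms of whole sequences is the small-gain method, which appears in optimization in [9], [10]. In Euclidean space, the complexity $O(\kappa^3\epsilon^{-3})$ is already attained by SREDA [11] and by the momentum method of [12].

### 2.2 Riemannian Manifold Optimization

Retractions and vector transports are treated in [13]. Acc-RSGDA uses a transported form of the STORM estimator of Cutkosky and Orabona [14]; see also Han and Gao [15]. The variance recursion in our proof of Lemma 4, and its division by the step size, come from [14]. Adaptive methods for Riemannian minimax problems are analyzed in [16] under different assumptions.

**Notations:** We write $\operatorname{grad}$ and $\nabla$ for Riemannian and Euclidean gradients, $\mathcal P_{\mathcal Y}$ for the projection onto $\mathcal Y$, and $f_{\mathcal B}$ for the average of $f(\cdot,\cdot;\xi)$ over a batch $\mathcal B$. We put $y^*(x)=\arg\max_{y\in\mathcal Y}f(x,y)$ and $\Phi(x)=f(x,y^*(x))$. Logarithmic factors are omitted in $\tilde O$.

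## 3 Preliminaries

Fix a retraction $R$ and an isometric vector transport. Thus, for $x'=R_x(u)$, the map $\mathcal T_x^{x'}:T_x\mathcal M\to T_{x'}\mathcal M$ is a linear isometry. The following assumptions are those of [1].

**Assumption 1.** The iterates $x_t$ lie in a compact set $\mathcal X\subseteq\mathcal M$, and $f$ is twice continuously differentiable. For $x$ and $x'=R_x(u)$ in $\mathcal X$, and $y,y'\in\mathcal Y$,

$$\begin{aligned}
\|\operatorname{grad}_xf(x',y;\xi)-\mathcal T_x^{x'}\operatorname{grad}_xf(x,y;\xi)\|&\le L_{11}\|u\|,\\
\|\operatorname{grad}_xf(x,y';\xi)-\operatorname{grad}_xf(x,y;\xi)\|&\le L_{12}\|y'-y\|,\\
\|\nabla_yf(x',y;\xi)-\nabla_yf(x,y;\xi)\|&\le L_{21}\|u\|,\\
\|\nabla_yf(x,y';\xi)-\nabla_yf(x,y;\xi)\|&\le L_{22}\|y'-y\|.
\end{aligned}$$

These bounds pass to $f$ by averaging. In the deterministic case they are imposed on $f$ directly.

**Assumption 2.** $\Phi$ is differentiable, and $\Phi(R_x(u))\le\Phi(x)+\langle\operatorname{grad}\Phi(x),u\rangle+\frac L2\|u\|^2$ for $x\in\mathcal X$ and $u\in T_x\mathcal M$.

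**Assumption 3.** Each $f(x,\cdot)$ is $\mu$-strongly concave on $\mathcal Y$.

**Assumption 4.** $\Phi^*=\inf_{\mathcal M}\Phi$ is finite.

**Assumption 5.** The sample gradients in $x$ and in $y$ are unbiased, and each has variance at most $\sigma^2$.

Set

$$\tilde L=\max(1,L_{11},L_{12},L_{21},L_{22}),\qquad \kappa=\frac{L_{21}}\mu,\qquad K=\frac{\tilde L}\mu,\qquad \Delta=\Phi(x_1)-\Phi^*.$$

We keep two conventions from the proofs in [1]. First, $\mu\le L_{22}$, which is automatic unless $\mathcal Y$ is a point. Hence $K\ge1$. Second, for Acc-RSGDA only, $\kappa\ge1$, as is invoked in the proof of [1, Theorem 3]. Replacing $L_{21}$ by $\max(L_{21},\mu)$ ensures this without changing $\tilde L$.

The function $\Phi-f(\cdot,y^*(x))$ is nonnegative and vanishes at $x$, so its gradient vanishes there:

$$\operatorname{grad}\Phi(x)=\operatorname{grad}_xf(x,y^*(x)).\tag{2}$$

## 4 Riemannian Gradient-Based Methods

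The methods of [1] share the update

$$x_{t+1}=R_{x_t}(-\gamma\eta_tv_t),\qquad \tilde y_{t+1}=\mathcal P_{\mathcal Y}(y_t+\lambda w_t),\qquad y_{t+1}=y_t+\eta_t(\tilde y_{t+1}-y_t).\tag{3}$$

Each returns one of the first $T$ iterates, chosen uniformly. Below, $\mathcal B_1,\mathcal B_2,\dots$ are independent batches of $B$ i.i.d. samples.

### 4.1 RGDA and RSGDA Algorithms

Both use a constant $\eta_t=\eta$. RGDA takes $v_t=\operatorname{grad}_xf(x_t,y_t)$ and $w_t=\nabla_yf(x_t,y_t)$. RSGDA uses $f_{\mathcal B_t}$ in place of $f$.

### 4.2 Acc-RSGDA Algorithm

Here $\eta_t=b/(m+t)^{1/3}$ for $t\ge0$. The directions $v_1,w_1$ are as in RSGDA, and

$$\begin{aligned}
v_{t+1}&=\operatorname{grad}_xf_{\mathcal B_{t+1}}(x_{t+1},y_{t+1})+(1-c_1\eta_t^2)\,\mathcal T_{x_t}^{x_{t+1}}\big[v_t-\operatorname{grad}_xf_{\mathcal B_{t+1}}(x_t,y_t)\big],\\
w_{t+1}&=\nabla_yf_{\mathcal B_{t+1}}(x_{t+1},y_{t+1})+(1-c_2\eta_t^2)\big[w_t-\nabla_yf_{\mathcal B_{t+1}}(x_t,y_t)\big].
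\end{aligned}\tag{4}$$

### 4.3 Novelties of Our Analysis

1. Both schemes of Section 2.1, as carried out in [1]–[4] and [6], prove that a tracking error contracts up to perturbations. We need no contraction. We estimate only the dual step length, which controls both the bias of the primal direction and the variance of (4). The maximization gap enters only through its nonnegativity.
2. Unlike [1]–[3], we do not use the Lipschitz continuity of $y^*$. Unlike [4], [6], we do not expand $f(\cdot,y)$ to second order. Such an expansion along a general retraction is not among Assumptions 1–5.
3. There is no Lyapunov function whose weights must be balanced. The primal–dual interaction is handled once, before the estimator is chosen.

The descent step for $\Phi$ and the STORM recursion are standard, and we include their proofs.

## 5 Convergence Analysis

We state the results here and prove them in Appendix A. Throughout, we use the conditions

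$$y_1=y^*(x_1),\qquad 0<\lambda\le\frac1{6\tilde L},\qquad 0<\gamma\le\frac{\mu\lambda}{10\tilde L\kappa},\qquad 0<\eta_t\le\min\Big(1,\frac1{2\gamma L}\Big).\tag{C}$$

They imply $\lambda\mu\le\lambda\tilde L\le\frac16$. Let $g_t=\operatorname{grad}\Phi(x_t)$. Define the estimation errors and the rescaled steps by

$$e^x_t=v_t-\operatorname{grad}_xf(x_t,y_t),\quad e^y_t=w_t-\nabla_yf(x_t,y_t),\quad p_t=\frac{\tilde y_{t+1}-y_t}\lambda,\quad q_t=\frac{\|v_t\|}{10K}.$$

By (3) and (C),

$$y_{t+1}-y_t=\lambda\eta_tp_t,\qquad \kappa\|\gamma\eta_tv_t\|\le\lambda\eta_tq_t.\tag{5}$$

We measure a sequence of random vectors or scalars in the weighted $L^2$ norm

$$\|a\|_\eta=\Big(\sum_{t=1}^T\eta_t\,\mathbb E\|a_t\|^2\Big)^{1/2}.$$

The next three lemmas hold under Assumptions 1–4 and (C), for the update (3) with any square-integrable directions $v_t,w_t$. The three methods have such directions, by induction on $t$: the gradients of $f$ are $O(1+\|y\|)$ on $\mathcal X\times\mathcal Y$, and the noise has bounded variance.

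**Lemma 1 (error bound).** For $x\in\mathcal X$ and every $y$ on the segment $[y_t,\tilde y_{t+1}]$,

$$\mu\|y-y^*(x)\|\le\tfrac43\|p_t\|+\|w_t-\nabla_yf(x,y_t)\|.$$

**Lemma 2 (dual steps).** We have $\|p\|_\eta\le2\|e^y\|_\eta+2\|q\|_\eta$.

**Lemma 3 (main inequality).** With $\mathcal E=\|e^x\|_\eta^2+16K^2\|e^y\|_\eta^2$,

$$\|g\|_\eta^2+\tfrac15\|v\|_\eta^2\le\frac{2\Delta}\gamma+3\mathcal E.$$

**Definition 1.** A random output $x$ is $\epsilon$-stationary if $\mathbb E\|\operatorname{grad}\Phi(x)\|\le\epsilon$.

### 5.1 Convergence Analysis of the RGDA and RSGDA Algorithms

**Theorem 1** ([1, Theorem 1]). Under Assumptions 1–4 and (C), RGDA satisfies

$$\frac1T\sum_{t=1}^T\|\operatorname{grad}\Phi(x_t)\|\le\frac{2\sqrt\Delta}{\sqrt{\gamma\eta T}}.$$

**Theorem 2** ([1, Theorem 2]). Under Assumptions 1–5 and (C), RSGDA satisfies

$$\frac1T\sum_{t=1}^T\mathbb E\|\operatorname{grad}\Phi(x_t)\|\le\frac{2\sqrt\Delta}{\sqrt{\gamma\eta T}}+\Big(1+\frac{5\tilde L}\mu\Big)\frac{\sqrt2\,\sigma}{\sqrt B}.$$

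**Remark 1.** We count complexity as in [1], treating $\tilde L,\Delta,\sigma$ as constants, with $K=O(\kappa)$ and $L=O(\kappa^2)$. The largest admissible steps give $1/(\gamma\eta)=O(\kappa^2)$. Thus RGDA needs $T=O(\kappa^2\epsilon^{-2})$ iterations, and RSGDA with $B=T$ needs $O(\kappa^4\epsilon^{-4})$ samples.

### 5.2 Convergence Analysis of the Acc-RSGDA Algorithm

In this subsection, Assumptions 1–5 and the convention $\kappa\ge1$ are in force.

**Lemma 4 (estimation error).** Run Acc-RSGDA under (C), with $m\ge\max(1,b^3)$ and $\max(c_1,c_2)\eta_0^2\le1$. Suppose that some $\rho\ge6\lambda^2\mu^2/B$ satisfies

$$c_1\ge\frac1{2b^3}+2\rho,\qquad c_2\ge\frac1{2b^3}+50K^2\rho.$$

Then $\mathcal E\le N+\frac1{15}\|v\|_\eta^2$, where

$$N=\frac{\sigma^2}{B\rho}\Big(\frac1{\eta_0}+(c_1^2+c_2^2)\,b^3\ln(m+T)\Big).$$

**Theorem 3** ([1, Theorem 3]). Let $y_1=y^*(x_1)$, $b>0$, $0<\lambda\le\frac1{6\tilde L}$, and

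$$c_1\ge\frac2{3b^3}+2\lambda\mu,\qquad c_2\ge\frac2{3b^3}+\frac{50\lambda\tilde L^2}\mu,\qquad 0<\gamma\le\frac{\mu\lambda}{2\kappa\tilde L\sqrt{25+4\mu\lambda}}.$$

Let $m\ge\max(2,(\tilde cb)^3)$, where $\tilde c=\max(1,c_1,c_2,2\gamma L)$. Then Acc-RSGDA satisfies

$$\frac1T\sum_{t=1}^T\mathbb E\|\operatorname{grad}\Phi(x_t)\|\le\frac{\sqrt{2M'}\,m^{1/6}}{T^{1/2}}+\frac{\sqrt{2M'}}{T^{1/3}},$$

where

$$M'=\frac{2\Delta}{\gamma b}+\frac{2\sigma^2}{B\lambda\mu\eta_0b}+\frac{2(c_1^2+c_2^2)\sigma^2b^2}{B\lambda\mu}\ln(m+T).$$

**Remark 2.** Theorem 3 corresponds to $\rho=\lambda\mu$. From it, [1] derives the complexity $\tilde O(\kappa^4\epsilon^{-3})$ for $B=\kappa$, and $\tilde O(\kappa^{4.5}\epsilon^{-3})$ for $B=1$. Lemma 4 allows a smaller $\rho$. Keep $y_1=y^*(x_1)$ and take

$$B=b=c_1=1,\quad c_2=9,\quad m=27,\quad \lambda=\frac1{6\tilde L},\quad \frac1\gamma=\max(60\tilde LK\kappa,\,2L),\quad \rho=\frac1{6K^2}.$$

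Then $\eta_0=\frac13$, all hypotheses of Lemma 4 hold, and $N=6K^2\sigma^2(3+82\ln(27+T))$. Inequalities (7) and (9) of the appendix give

$$\frac1T\sum_{t=1}^T\mathbb E\|g_t\|\le\Big(\frac{2\Delta}\gamma+3N\Big)^{1/2}\frac{(27+T)^{1/6}}{T^{1/2}}=\tilde O\Big(\frac\kappa{T^{1/3}}\Big).$$

Hence $\tilde O(\kappa^3\epsilon^{-3})$ samples suffice. The gain comes from the absolute constant in Lemma 2. Summing the tracking recursion of [1] gives a constant of order $(\lambda\mu)^{-1/2}$ in its place.

## 6 Conclusion

An error bound and a telescoping sum control the dual steps of Riemannian gradient descent ascent for any gradient estimator. This yields the three theorems of Huang and Gao from one inequality, together with a better dependence on the condition number for Acc-RSGDA.

## Appendix A: Detailed Proofs in Convergence Analysis

The optimality condition for the projection in (3) is

$$\langle w_t-p_t,\;y-\tilde y_{t+1}\rangle\le0\qquad\text{for all }y\in\mathcal Y.\tag{6}$$

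**Proof of Lemma 1.** Write $\tilde y=\tilde y_{t+1}$ and $y^*=y^*(x)$. Strong concavity and the optimality of $y^*$ give the first inequality below, and (6) gives the second:

$$\mu\|y^*-\tilde y\|^2\le\langle\nabla_yf(x,\tilde y),\,y^*-\tilde y\rangle\le\langle\nabla_yf(x,\tilde y)-w_t+p_t,\,y^*-\tilde y\rangle.$$

Since $\|\tilde y-y_t\|=\lambda\|p_t\|$, it follows that

$$\mu\|y^*-\tilde y\|\le\|\nabla_yf(x,y_t)-w_t\|+(1+\lambda\tilde L)\|p_t\|.$$

Add $\mu\|y-\tilde y\|\le\lambda\mu\|p_t\|$ and use $1+\lambda\tilde L+\lambda\mu\le\frac43$. ∎

**Proof of Lemma 2.** Let $h_t=\Phi(x_t)-f(x_t,y_t)\ge0$ and $z_t=\|e^y_t\|+q_t$.

*The step in $y$.* Taking $y=y_t$ in (6) gives $\langle w_t,p_t\rangle\ge\|p_t\|^2$. By (5) and the $\tilde L$-smoothness of $f(x_t,\cdot)$,

$$\begin{aligned}
f(x_t,y_{t+1})-f(x_t,y_t)&\ge\lambda\eta_t\langle w_t-e^y_t,\,p_t\rangle-\tfrac12\tilde L\lambda^2\eta_t^2\|p_t\|^2\\
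&\ge\lambda\eta_t\big(\tfrac{11}{12}\|p_t\|^2-\|e^y_t\|\|p_t\|\big).
\end{aligned}$$

*The step in $x$.* By Assumption 1 and (5), the gradient of $f(x_{t+1},\cdot)-f(x_t,\cdot)$ has norm at most $L_{21}\|\gamma\eta_tv_t\|\le\mu\lambda\eta_tq_t$ on $\mathcal Y$. In particular, $\|w_t-\nabla_yf(x_{t+1},y_t)\|\le z_t$. With $y^*=y^*(x_{t+1})$, the mean value inequality and then Lemma 1 at $(x_{t+1},y_{t+1})$ give

$$\begin{aligned}
h_{t+1}&=f(x_{t+1},y^*)-f(x_{t+1},y_{t+1})\\
&\le f(x_t,y^*)-f(x_t,y_{t+1})+\mu\lambda\eta_tq_t\|y^*-y_{t+1}\|\\
&\le\Phi(x_t)-f(x_t,y_{t+1})+\lambda\eta_tq_t\big(\tfrac43\|p_t\|+z_t\big).
\end{aligned}$$

Combine the two steps, and use $4\|p_t\|z_t\le\|p_t\|^2+4z_t^2$:

$$h_{t+1}-h_t\le\lambda\eta_t\big(-\tfrac{11}{12}\|p_t\|^2+\tfrac43\|p_t\|z_t+z_t^2\big)\le\tfrac7{12}\lambda\eta_t\big(4z_t^2-\|p_t\|^2\big).$$

Since $h_1=0$, the left sides sum to $h_{T+1}\ge0$. Therefore $\|p\|_\eta\le2\|z\|_\eta\le2\|e^y\|_\eta+2\|q\|_\eta$. ∎

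**Proof of Lemma 3.** Assumption 2 and $\gamma\eta_tL\le\frac12$ give

$$\frac2\gamma\big(\Phi(x_t)-\Phi(x_{t+1})\big)\ge\eta_t\big(2\langle g_t,v_t\rangle-\tfrac12\|v_t\|^2\big)=\eta_t\big(\|g_t\|^2+\tfrac12\|v_t\|^2-\|g_t-v_t\|^2\big).$$

Summing and taking expectations,

$$\|g\|_\eta^2+\tfrac12\|v\|_\eta^2\le\frac{2\Delta}\gamma+\|g-v\|_\eta^2.$$

By (2) and Lemma 1 at $(x_t,y_t)$,

$$\|g_t-v_t\|\le\|e^x_t\|+\tilde L\|y_t-y^*(x_t)\|\le\|e^x_t\|+K\big(\tfrac43\|p_t\|+\|e^y_t\|\big).$$

Apply Lemma 2 and $K\|q\|_\eta=\frac1{10}\|v\|_\eta$, rounding $\frac{11}3$ up to $4$ and $\frac4{15}$ up to $\frac3{10}$:

$$\|g-v\|_\eta\le\|e^x\|_\eta+4K\|e^y\|_\eta+\tfrac3{10}\|v\|_\eta.$$

Hence $\|g-v\|_\eta^2\le3\mathcal E+\frac{27}{100}\|v\|_\eta^2$. The claim follows because $\frac12-\frac{27}{100}\ge\frac15$. ∎

In all three methods $\eta_t$ is nonincreasing, so the Cauchy–Schwarz inequality gives

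$$\frac1T\sum_{t=1}^T\mathbb E\|g_t\|\le\frac{\|g\|_\eta}{\sqrt{T\eta_T}}.\tag{7}$$

### A.1 Convergence Analysis of the RGDA and RSGDA Algorithms

**Proof of Theorems 1 and 2.** By Lemma 3 and (7), the average to be bounded is at most

$$\sqrt{\frac{2\Delta}{\gamma\eta T}}+\sqrt{\frac{3\mathcal E}{\eta T}}.$$

For RGDA, $\mathcal E=0$. For RSGDA, Assumption 5 and $K\ge1$ give

$$\frac{3\mathcal E}{\eta T}\le(3+48K^2)\frac{\sigma^2}B\le2(1+5K)^2\frac{\sigma^2}B.\qquad∎$$

### A.2 Convergence Analysis of the Acc-RSGDA Algorithm

**Proof of Lemma 4.** We treat both estimators at once. Let $(e,c,F_t(\xi),\mathcal T)$ stand for either

$$\big(e^x,\,c_1,\,\operatorname{grad}_xf(x_t,y_t;\xi),\,\mathcal T_{x_t}^{x_{t+1}}\big)\qquad\text{or}\qquad\big(e^y,\,c_2,\,\nabla_yf(x_t,y_t;\xi),\,\mathrm{id}\big).$$

Put $\alpha=c\eta_t^2\in(0,1]$, $a_t=\mathbb E\|e_t\|^2$ and $s_t=\|p_t\|+q_t$.

Condition on $\mathcal B_1,\dots,\mathcal B_t$, which determine $(x_{t+1},y_{t+1})$. By (4), the vector $e_{t+1}-(1-\alpha)\mathcal Te_t$ is the average of $B$ independent centered copies of

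$$\alpha F_{t+1}(\xi)+(1-\alpha)\big[F_{t+1}(\xi)-\mathcal TF_t(\xi)\big].$$

The first term has variance at most $\alpha^2\sigma^2$. The bracket has norm at most $\tilde L\lambda\eta_ts_t$, by Assumption 1, (5) and $\kappa\ge1$. Since $\mathcal T$ is an isometry,

$$a_{t+1}\le(1-c\eta_t^2)\,a_t+\frac2B\big(c^2\sigma^2\eta_t^4+\tilde L^2\lambda^2\eta_t^2\,\mathbb Es_t^2\big).\tag{8}$$

The numbers $r_t=1/\eta_t$ are increasing and at least $1$, so $b^{-3}=r_t^3-r_{t-1}^3\ge2r_t(r_t-r_{t-1})$. Equivalently, $\frac1{\eta_t}\le\frac1{\eta_{t-1}}+\frac{\eta_t}{2b^3}$. Dividing (8) by $\eta_t$ therefore gives

$$\Big(c-\frac1{2b^3}\Big)\eta_ta_t\le\frac{a_t}{\eta_{t-1}}-\frac{a_{t+1}}{\eta_t}+\frac2B\big(c^2\sigma^2\eta_t^3+\tilde L^2\lambda^2\eta_t\,\mathbb Es_t^2\big).$$

Sum over $t=1,\dots,T$ and over the two estimators, using $a_1\le\sigma^2/B$ and $\sum_{t=1}^T\eta_t^3\le b^3\ln(m+T)$. After division by $2\rho$, this becomes

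$$\|e^x\|_\eta^2+25K^2\|e^y\|_\eta^2\le N+\frac{2\tilde L^2\lambda^2}{B\rho}\|s\|_\eta^2\le N+\tfrac13K^2\|s\|_\eta^2.$$

Lemma 2 gives $K\|s\|_\eta\le2K\|e^y\|_\eta+\frac3{10}\|v\|_\eta$. The last term above is thus at most $\frac83K^2\|e^y\|_\eta^2+\frac3{50}\|v\|_\eta^2$. Since $25-\frac83\ge16$ and $\frac3{50}\le\frac1{15}$, the lemma follows. ∎

When Lemma 4 is inserted into Lemma 3, the terms in $\|v\|_\eta^2$ cancel. Under the hypotheses of Lemma 4, therefore,

$$\|g\|_\eta^2\le\frac{2\Delta}\gamma+3N.\tag{9}$$

**Proof of Theorem 3.** The choice of $m$ gives $m\ge\max(1,b^3)$ and $\eta_t\le\eta_0\le1/\tilde c$, so $\max(c_1,c_2)\eta_0^2\le1$. Condition (C) holds because, in addition, $2\sqrt{25+4\mu\lambda}\ge10$. As $6\lambda\mu\le1$, Lemma 4 applies with $\rho=\lambda\mu$.

For this $\rho$ we have $bM'=2\Delta/\gamma+2N$, so (9) gives $\|g\|_\eta^2\le2bM'$. By (7),

$$\frac1T\sum_{t=1}^T\mathbb E\|g_t\|\le\frac{\sqrt{2M'}\,(m+T)^{1/6}}{T^{1/2}}\le\frac{\sqrt{2M'}\,m^{1/6}}{T^{1/2}}+\frac{\sqrt{2M'}}{T^{1/3}}.\qquad∎$$
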